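# The formation of exactly equiprobable topographic maps from multidimensional input densities with a triangular learning rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Hulle's Maximum Entropy learning Rule (MER) equalizes the neurons' activation probabilities in one dimension. In higher dimensions, equality was argued only in the limit of many neurons. This note gives a triangular version of the rule, with weight components shared along the lattice, which attains exact equality on a finite lattice in any dimension. With decreasing learning rates, and from any initial state, the lattice almost surely untangles in finite time, stays untangled, and approaches maximal output entropy. With straight links, this is proved for every smooth, strictly positive density on a cube and every sufficiently large lattice. With one bend per link, placed close enough to a vertex, it is proved for every density on the cube and every lattice with at least three cells per side. The conclusions extend to learning from noisy signals and noise samples, provided the noise is additive, independent of the signal, and has a characteristic function that is non-zero on a dense set.

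## 1 Introduction

The idea that a topographic map should transmit as much information as possible goes back to Linsker (1989). Van Hulle (1997) pursued it with MER, a rule that quantizes the input by the quadrilaterals of the lattice itself. He showed that its one-dimensional equilibria are equiprobable. For $d>1$ dimensions, he argued that tangled lattices are unstable and that equiprobability is approached as the lattice grows. Later work has treated parts of this problem:

1. Kernel-based MER equalizes the activities of overlapping receptive fields, which do not partition the input (Van Hulle, 1998).
2. Magnification control adjusts the asymptotic weight density of Kohonen's map (Bauer *et al.*, 1996; Claussen, 2005). Like the classical theory of that map (Cottrell *et al.*, 1998), its analysis is essentially one-dimensional.
3. Power diagrams give exactly equiprobable cells (Aurenhammer *et al.*, 1998) and can be learned online (Genans *et al.*, 2025). Nested quantiles also give such cells (Gessaman, 1970). In neither case need the cells meet as in a lattice.
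4. Moving mesh methods keep the lattice but, for $d>1$, generally equidistribute up to a discretization error (Budd *et al.*, 2009). Table cartograms realize prescribed areas exactly on a lattice of quadrilaterals, by an offline construction in the plane (Evans *et al.*, 2013).

Our purpose is to obtain exact equiprobability, the correct lattice topology, and almost sure convergence from tangled states together, in any dimension. We know of no earlier rule for which this has been proved. We do not prove it for MER itself, and we show by example that the stationarity argument used for MER does not suffice when $d=2$.

## 2 Triangular Maximum Entropy Learning Rule

Let the input $\mathbf v$ have density $p$ on $V=[0,1]^d$. Fix $n\ge3$, and put $h=1/n$ and $I_c=[(c-1)h,ch)$. The lattice has vertices $\{0,\dots,n\}^d$ and $Q=n^d$ quadrilaterals. Its $N=(n-1)^d$ interior vertices are the neurons. The other vertices slide along the faces of $V$ and close off the overload regions. As in MER, a neuron is active when the input falls in one of its $2^d$ quadrilaterals.

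Following the triangular maps of Rosenblatt (1952) and Knothe (1957), we let the $k$th component of a weight vector depend on the first $k$ lattice indices only:

$$\mathbf w_{i_1\dots i_d}=\big(w_1(i_1),\,w_2(i_1,i_2),\,\dots,\,w_d(i_1,\dots,i_d)\big).$$

We call the numbers $w_k(i,j)$, $i\in\{0,\dots,n\}^{k-1}$, the weights of *level* $k$. We fix $w_k(i,0)=0$ and $w_k(i,n)=1$. The others are arbitrary reals. Level $k$ is *ordered* if $w_k(i,j)$ increases strictly with $j$ for every $i$.

Next we specify the links. For $x=(c-1+\xi)h\in I_c$, put $\beta_c(x)=\varphi_c(\xi)$ and $\beta_{c-1}(x)=1-\varphi_c(\xi)$, and let the other $\beta_i(x)$ vanish. We consider two choices.

- *Straight links:* $\varphi_c(\xi)=\xi$.
- *Bent links*, with parameter $0<\theta<1$: $\varphi_c(\xi)=\min(1,\xi/\theta)$ for $c\ge2$, and $\varphi_1=1$. Here $\beta_0=0$, so we drop the weights $w_k(i,j)$ with some $i_a=0$. Those vertices use the weights with $i_a=1$ instead.

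For a multi-index $i$, put $\beta_i(x)=\prod_a\beta_{i_a}(x_a)$. The *walls* of level $k$ and the lattice map $W=(W_1,\dots,W_d)$ are

$$u_{k,j}(x)=\sum_i\beta_i(x)w_k(i,j),\qquad W_k\big(x,(c-1+\xi)h\big)=(1-\xi)u_{k,c-1}(x)+\xi u_{k,c}(x),\tag{1}$$

where $x=(x_1,\dots,x_{k-1})$. For straight links, $W$ is the multilinear interpolant of the weight vectors. The quadrilaterals are $H_c=W(I_c)$, where $I_c=\prod_aI_{c_a}$ for a multi-index $c$.

If all levels are ordered, each $W_k$ is continuous and increases strictly from 0 to 1 in $x_k$. Then $W$ is a homeomorphism of $V$, so the lattice is untangled and the $H_c$ meet exactly as the cubes of a regular grid do. The binary output vector then identifies the active quadrilateral, and its entropy is at most $\log Q$.

The rule must also be defined in tangled states. An *address* of $\mathbf v\in[0,1)^d$ at level $k$ is a point $x\in[0,1)^k$ with $W_a(x)=v_a$ and right derivative $\partial_aW_a(x)>0$ for all $a\le k$. Each cell $I_c$ contains at most one address. There is exactly one address if the first $k$ levels are ordered. At level 0 there is a single, empty address.

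Define gains $\gamma_i$ by $\gamma_i=\beta_i$ on $I_1$, while on $I_c$, $c\ge2$, we put $\gamma_c=1$ and let the others vanish. Extend them to multi-indices by products. The learning rule is

$$\Delta w_k(i,j)=\eta_t\sum_x\gamma_i(x)\,[\chi_{j-1}(x)-2\chi_j(x)+\chi_{j+1}(x)],\qquad \chi_j(x)=\mathbb 1\{v_k<u_{k,j}(x)\},\tag{2}$$

for $1\le j<n$, where $x$ runs over the addresses of $\mathbf v$ at level $k-1$. All levels are updated simultaneously.

In an ordered lattice, the bracket is $+1$ at the lower wall of the active quadrilateral, $-1$ at its upper wall, and zero elsewhere. Hence only components of that quadrilateral's vertices change, and away from the border there are $2d$ of them. These components are, however, shared with other vertices. For $d=1$, eq. (2) is MER without the doubled gain in the two end intervals.

For smooth positive $p$, let $T$ be the Knothe–Rosenblatt map, *i.e.* the increasing triangular map that carries the uniform distribution on $V$ to $p$.

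**Theorem:** Let the inputs be independent with density $p$. Let the learning rates be deterministic and positive, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Assume one of the following:

- **(A)** The links are straight, $p$ is $C^\infty$ and strictly positive on the closed cube, and $n\ge n_0$, a finite threshold depending on $p$ and $d$.
- **(B)** The links are bent, $p$ and $n\ge3$ are arbitrary, and $\theta$ is so small that every set of volume at most $(d-1)\theta$ has probability less than $1/Q$.

Then, for any initial weights, the following hold with probability one.

1. All levels are ordered from some finite time onward.
2. The weights are bounded, and each of their limit points is ordered and satisfies
$$P(H_c)=1/Q\quad\text{for every }c.\tag{3}$$
Hence the output entropy tends to $\log Q$, and every neuron's activation probability tends to $2^d/Q$.
3. If $p>0$ almost everywhere, the weights converge to a deterministic limit that does not depend on the initial state.
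4. In case (A), the limit satisfies $\|W-T\|_\infty+\|DW-DT\|_\infty\le C/n$, with $C$ independent of $n$.

The proof is in Appendices 1 and 2. By statement 4, $W$ and $W^{-1}$ are Lipschitz uniformly in $n$. Distances between weight vectors are therefore comparable to lattice distances divided by $n$. With eq. (3), this gives $Q\,Vol(H_c)\,p(\mathbf v)=1+O(1/n)$ for $\mathbf v\in H_c$, so the weight density is proportional to the input density up to this error.

The condition in (B) holds for all small $\theta$, since $p$ is integrable. If $p\le K$, it suffices that $(d-1)KQ\theta<1$. Densities on $\mathbb R^d$ fall under (B) once each input component is passed through a logistic function. We obtain neither an explicit $n_0$ nor a rate of convergence in time.

## 3 Mutual Information Maximization

Now let $p$ be the density of a clean signal $\mathbf s$ that is never observed. We receive independent samples of $\mathbf s+\boldsymbol\nu$, and independent samples of the noise $\boldsymbol\nu$ alone. Van Hulle (1997) treated this setting with a formula that is exact for univariate Gaussians and, in other cases, with numerical deconvolution.

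Assume that $\boldsymbol\nu$ is independent of $\mathbf s$ and that its characteristic function is non-zero on a dense set. This includes Gaussian noise and noise uniform on a box. The noise distribution need not be known. In Appendix 3 we construct from the observations distributions $\mu_t$ that almost surely converge weakly to the distribution of $\mathbf s$. At step $t$, we apply eq. (2) to a fresh draw from $\mu_t$.

**Corollary:** Under (A) or (B) and these assumptions on the noise, the Theorem holds for this procedure. In particular, the mutual information between $\mathbf s$ and the map's response to $\mathbf s$ tends almost surely to its maximum, $\log Q$.

*Proof:* Appendix 1 is written for inputs drawn from such $\mu_t$. Given the weights, the response is a function of $\mathbf s$, so the mutual information equals the output entropy. QED.

## 4 Examples

We give two exact calculations in the plane. The first explains why we modified MER. At an interior vertex $\mathbf w$, the averaged MER update is proportional to the integral of $p(\mathbf v)\,Sgn(\mathbf v-\mathbf w)$ over the four adjacent quadrilaterals. Proposition 5 of Van Hulle (1997) infers, from stationarity away from the border, that the weight density becomes proportional to $p$.

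Take $p$ uniform on $[0,2]^2$. Put $r=e^{1/(3n)}$, $\delta=r+r^{-1}-2$, $t_i=-i\delta$, $g_0=1$, and

$$g_i=g_{i-1}\frac{1+t_i}{1-t_i},\qquad \ell_i=\frac{2}{n(g_{i-1}+g_i)},\qquad \mathbf w_{ij}=(\ell_1+\dots+\ell_i,\ g_ir^j),$$

with $0\le i,j\le n$ in the last formula. Since $n(r-r^{-1})<1$, we have $|t_i|\le(r-1)/(r+1)$, and so $r^{-1}\le g_i/g_{i-1}\le1$. The lattice therefore lies in the square and consists of non-overlapping trapezoids of diameter $O(1/n)$.

Every trapezoid between rows $j-1$ and $j$ has area $(r-1)r^{j-1}/n$. Hence the horizontal update vanishes. The horizontal line through $\mathbf w_{ij}$ stays between rows $j-1$ and $j+1$ over the two adjacent columns. The area above it minus the area below it is therefore

$$r^j\Big[\frac2n(r+r^{-1})-2g_i(\ell_i+\ell_{i+1})\Big]=\frac{2r^j}{n}(\delta-t_i+t_{i+1})=0.$$

Thus every interior neuron is stationary. Yet the activation probabilities in rows $n-1$ and $1$ have ratio $r^{n-2}\to e^{1/3}$. Interior stationarity does not imply equiprobability, however fine the lattice. The example does not decide which equilibrium MER selects when its border is free.

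The second example shows that (A) needs some regularity. On $V$, let $p=1$ for $v_1\ge1/2$. For $v_1<1/2$, let $p=1/4$ below $v_2=1/2$ and $p=7/4$ above it. Let $n\ge8$ be even, and suppose that eq. (2) with straight links has an ordered equilibrium.

By the uniqueness in Proposition 1 below, its level-2 walls in the left half are horizontal, and the lowest free wall is at height $4h$. In the next column that wall must have mean height $h$. It would end at height $-2h$, a contradiction. Bent links handle the same density whenever $\theta<4/(7n^2)$.

## Appendix 1: Properties of the triangular rule

Let $P$ be the distribution with density $p$, and let $\langle\cdot\rangle$ denote expectation under $P$. We allow the input at step $t$ to have conditional distribution $\mu_t$ on $[0,1)^d$ given the past, where $\mu_t\to P$ weakly almost surely. The Theorem is the case $\mu_t=P$.

We first group the weights. For $c\in\{1,\dots,n\}^{k-1}$, let $O(c)$ consist of the $i$ for which $\gamma_i$ is not identically zero on $I_c$. For straight links, this means $i_a=c_a$ when $c_a\ge2$, and $i_a\in\{0,1\}$ when $c_a=1$. For bent links, $O(c)=\{c\}$. These sets partition the indices, and $\sum_{i\in O(c)}\gamma_i=\mathbb 1_{I_c}$.

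The *block* $(k,c)$ is the array $z_{ij}=w_k(i,j)$, with $i\in O(c)$ and $1\le j<n$. List the blocks by increasing $k$, and then lexicographically in $c$. Write $e$ for the weights in the blocks preceding a given one. On $I_c$,

$$u_{k,j}=b_j+\omega\zeta_j,\qquad \zeta_j=\sum_{i\in O(c)}\gamma_iz_{ij},\qquad \omega=\prod_{a:\,c_a\ge2}\varphi_{c_a}(\xi_a).\tag{4}$$

Here the function $b_j$ is determined by $e$, and $\omega>0$ almost everywhere. Eq. (2) becomes

$$\Delta z=-\eta_tL\,g(z,e,\mathbf v),\qquad g_{ij}=\sum_x\gamma_i(x)(\chi_j(x)-jh),\tag{5}$$

where $L=\mathrm{tridiag}(-1,2,-1)$ acts on $j$ and is positive definite, and $|g_{ij}|\le1$. Put $G(z,e)=\langle g\rangle$.

Call an initial segment of blocks *balanced* if each of its blocks is ordered and satisfies $G=0$. When the levels below $k$ are ordered, write $X$ for the address at level $k-1$. It has a density under $P$. Summing $G_{ij}=0$ over $O(c)$ gives

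$$P\big(X\in I_c,\ v_k<u_{k,j}(X)\big)=jh\,P(X\in I_c).\tag{6}$$

By induction on $k$, a balanced $e$ has $P(X\in I_c)=h^{k-1}$, and a fully balanced lattice satisfies eq. (3).

We also need a continuity property. If $z_t\to z$ and $e_t\to e$, with $e$ balanced, then

$$\int g(z_t,e_t,\mathbf v)\,d\mu_t\to G(z,e).\tag{7}$$

Indeed, the address is jointly continuous in the input and the ordered weights. So $g(z_t,e_t,\mathbf v_t)\to g(z,e,\mathbf v)$ whenever $\mathbf v_t\to\mathbf v$, unless $\mathbf v$ lies on a limiting wall or on $\partial V$. These exceptions form a null set. Skorokhod's representation theorem and bounded convergence give eq. (7).

**Proposition 1:** For balanced $e$, the map $G(\cdot,e)$ is the gradient of a convex $C^1$ function. If $p>0$ almost everywhere and $G(\cdot,e)$ has an ordered zero, then it has no other zero.

*Proof:* We use a weighted form of the quantile loss of Koenker and Bassett (1978):

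$$E(z)=\Big\langle\mathbb 1_{I_c}(X)\sum_j\int_0^{\zeta_j(X)}\big(\mathbb 1\{v_k<b_j(X)+\omega(X)y\}-jh\big)\,dy\Big\rangle .$$

The integrand is non-decreasing in $y$ and $\zeta_j$ is linear in $z$, so $E$ is convex. Walls have probability zero, so dominated convergence gives $\nabla E=G$, and $G$ is continuous.

Let $z^*$ be an ordered zero and let $z\ne z^*$. By eq. (4),

$$G(z,e)\cdot(z-z^*)=\Big\langle\mathbb 1_{I_c}(X)\sum_j|\chi_j-\chi_j^*|\,|\zeta_j-\zeta_j^*|\Big\rangle .$$

For some $j$, the function $\zeta_j-\zeta_j^*$ is a non-zero multilinear polynomial on $I_c$. The two corresponding walls then differ almost everywhere over $I_c$. The starred wall takes its values in $(0,1)$, so the part of $V$ between the two has positive volume. Hence the right-hand side is positive. QED.

**Proposition 2:** Suppose that

(O) for every block and every balanced $e$, all zeros of $G(\cdot,e)$ are ordered.

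Then statements 1–3 of the Theorem hold.

*Proof:* We apply the differential equation method for stochastic approximation (Robbins and Monro, 1951; Benaïm, 1999) one block at a time. Place iterate $t$ at time $\sum_{s<t}\eta_s$ and interpolate linearly. The resulting path is Lipschitz.

Our induction hypothesis is that, almost surely, the preceding blocks $e_t$ are bounded and have the following property: every sequence of time shifts tending to infinity has a subsequence along which their shifted path converges, locally uniformly on $\mathbb R$, to a balanced constant. For the first block this is vacuous.

Put $G_t(z)=\int g(z,e_t,\mathbf v)\,d\mu_t$. The martingale $\sum_t\eta_t[g(z_t,e_t,\mathbf v_t)-G_t(z_t)]$ is bounded in $L^2$, so it converges almost surely. Subtracting $L$ times its tail from $z_t$ gives a sequence $\tilde z_t$ with

$$\tilde z_t-z_t\to0,\qquad \tilde z_{t+1}=\tilde z_t-\eta_tLG_t(z_t).\tag{8}$$

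From here on we argue on a fixed sample path.

*Boundedness.* We claim that there are $R,\delta>0$ such that $G_t(z)\cdot z\ge\delta|z|$ for all $|z|\ge R$ and all large $t$. Otherwise, there is a sequence of pairs $(t,z)$ with $t,|z|\to\infty$ and $\limsup G_t(z)\cdot z/|z|\le0$. We may assume that $e_t$ converges to a balanced $e$ and that $z/|z|\to\hat z$. Let $\hat\zeta_j$ correspond to $\hat z$.

By eq. (4), wall $j$ tends to $\pm\infty$ wherever $\omega\hat\zeta_j$ has that sign. The argument for eq. (7) therefore gives

$$G_t(z)\cdot\frac z{|z|}\to\Big\langle\mathbb 1_{I_c}(X)\sum_j\big(\mathbb 1\{\hat\zeta_j>0\}-jh\big)\hat\zeta_j\Big\rangle\ge h\Big\langle\mathbb 1_{I_c}(X)\sum_j|\hat\zeta_j|\Big\rangle .$$

The last quantity is positive, since $P(X\in I_c)>0$ and some $\hat\zeta_j$ is non-zero almost everywhere on $I_c$. This contradiction proves the claim.

Now $U_t=\tilde z_t\cdot L^{-1}\tilde z_t$ satisfies $U_{t+1}=U_t-2\eta_tG_t(z_t)\cdot\tilde z_t+O(\eta_t^2)$. For large $t$, it thus decreases whenever $|z_t|\ge R$. Since the steps tend to zero, $z_t$ is bounded.

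*Limits.* Given a sequence of shifts, use the induction hypothesis and the Arzelà–Ascoli theorem to extract a limit $(e,z(\cdot))$, with $e$ constant and balanced. By eqs. (7) and (8), $z(\cdot)$ is a bounded solution of $\dot z=-L\nabla E(z)$ on all of $\mathbb R$.

Along this solution, $E$ is bounded and has derivative $-\nabla E\cdot L\nabla E\le0$. Hence $\nabla E\to0$ along some sequence of times tending to $-\infty$. By convexity and boundedness, $E$ tends to its minimum along these times. Being non-increasing, it equals its minimum at all times. Thus $z(\cdot)$ is a constant zero of $G(\cdot,e)$, and it is ordered by (O). This completes the induction.

The weights are therefore bounded, and all their limit points are balanced. Ordered states form an open set, which gives statement 1. The $P(H_c)$ are continuous on that set, which gives statement 2. If $p>0$ almost everywhere, Proposition 1, applied block by block, shows that there is only one balanced lattice. This gives statement 3. QED.

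**Proposition 3:** Condition (B) implies (O).

*Proof:* Fix a block $(k,c)$ and a balanced $e$. Let $Z$ be the set of inputs whose address has $\xi_a<\theta$ for some $a<k$. For fixed $v_1,\dots,v_{a-1}$, the condition $\xi_a<\theta$ selects the first fraction $\theta$ of each interval between consecutive walls. Hence $Z$ has volume at most $(d-1)\theta$, and

$$\kappa:=P(X\in I_c,\ \mathbf v\in Z)<h^d\le h^k .$$

Put $F(y)=P(X\in I_c,\ \mathbf v\notin Z,\ v_k<y)$. Then $F(0)=0$ and $F(1)=h^{k-1}-\kappa$.

Over $I_c$ and outside $Z$, wall $j$ has the constant height $z_j=w_k(c,j)$. At a zero of $G$, eq. (6) therefore gives $jh^k-\kappa\le F(z_j)\le jh^k$. It follows that $F(0)<F(z_1)<\dots<F(z_{n-1})<F(1)$. Since $F$ is non-decreasing, the block is ordered. QED.

This proves the Theorem in case (B). In case (A), it suffices to construct one balanced lattice with the estimate of statement 4. By Proposition 1, every balanced initial segment agrees with that lattice, and the next block of that lattice is the only zero of $G$. So (O) holds.

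## Appendix 2: Straight links

Prescribing the cell means $\bar f_c$ of a piecewise linear function leads to the recursion $y_c=2\bar f_c-y_{c-1}$ for its nodal values, as in the box scheme of Keller (1971). This recursion does not damp alternating errors, and a direct estimate loses a factor $n$ in each lattice direction. We introduce norms in which no such loss occurs.

Consider functions $f$ on $[0,1)$ that are $C^1$ with bounded derivative on each $I_c$. Jumps between cells are allowed. Let $D$ be the backward difference divided by $h$. For $1\le\lambda\le n$, put

$$A(f)=\max_ce^{-\lambda ch}\Big(\sup_{I_c}|f|+\sup_{I_c}|f'|+|D\bar f_c|\Big),\qquad B(f)=\max_ce^{-\lambda ch}|D^2\bar f_c|,$$

omitting undefined differences. Set $\|f\|_\lambda=A(f)+B(f)/\lambda$. Let $\|f\|$ be $A(f)+B(f)$ with the exponential factors removed. Then $\|f\|_\lambda\le\|f\|\le\lambda e^\lambda\|f\|_\lambda$.

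Let $\Pi f$ be the continuous piecewise linear function with $\int\gamma_i(\Pi f-f)=0$ for all $i$. It is the least-squares line for $f$ on $I_1$, and it has the same cell means as $f$. By the recursion above, its nodal values obey

$$|y_c|\le|y_0|+2\sum_{l\le c}|\bar f_l|.\tag{9}$$

**Proposition 4:** With an absolute constant $C$,

$$\|fg\|_\lambda\le C\|f\|\|g\|_\lambda,\qquad \|\Pi g\|_\lambda\le C\|g\|_\lambda,\qquad \|\Pi(f\,(g-\Pi g))\|_\lambda\le\frac C\lambda\|f\|\|g\|_\lambda .\tag{10}$$

*Proof:* Neighboring exponential factors differ by a factor of at most $e$. Also,

$$h\sum_{l\le c}e^{\lambda lh}\le2\lambda^{-1}e^{\lambda ch}.\tag{11}$$

For the first inequality, note that $|\overline{fg}_c-\bar f_c\bar g_c|\le h^2\sup_{I_c}|f'|\sup_{I_c}|g'|$. The factor $h^2$ absorbs up to two applications of $D$. Applying the discrete product rule to $\bar f\bar g$ then gives $A(fg)\le C\|f\|A(g)$ and $B(fg)\le C\|f\|(A(g)+B(g))$.

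For the second, let $\sigma_c$ be the slope of $\Pi g$ on $I_c$. Then

$$|\sigma_1|\le C\sup_{I_1}|g'|,\qquad \sigma_c+\sigma_{c-1}=2D\bar g_c,\qquad \sigma_c-\sigma_{c-2}=2hD^2\bar g_c .$$

By eq. (11), $e^{-\lambda ch}|\sigma_c|\le C(A(g)+B(g)/\lambda)$. The cell means are unchanged, and $|\Pi g|\le|\bar g_c|+h|\sigma_c|$ on $I_c$. The inequality follows.

For the third, put $r=g-\Pi g$, $q=fr$, and $K=\|f\|A(r)$. By the second inequality, $K\le C\|f\|\|g\|_\lambda$. Since $r$ has zero cell means,

$$|\bar q_c|\le\sup_{I_c}|(f-\bar f_c)r|\le h^2Ke^{\lambda ch}.$$

On $I_1$, the function $r$ is orthogonal to all linear functions. Hence $\Pi q$ is there the least-squares line for $(f-\bar f_1)r$, and its first nodal value is $O(h^2K)$. Eqs. (9) and (11), with $h\le1/\lambda$, bound its nodal values by $Ch\lambda^{-1}Ke^{\lambda ch}$. Thus $A(\Pi q)\le CK/\lambda$. Finally, the bound on $\bar q_c$ gives $B(\Pi q)\le4K$. QED.

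We extend both norms to several variables as projective tensor norms:

$$\|F\|=\inf\Big\{\sum_l\prod_a\|f_{l,a}\|\ :\ F(x)=\sum_l\prod_af_{l,a}(x_a)\Big\},$$

and likewise for $\|F\|_\lambda$. We allow one further variable $\tau\in\{0,h,\dots,1\}$. In both norms, its factors are measured by $\sum_{r=0}^3\max|D^rf|$. A function of fewer variables is regarded as constant in the others.

For fixed $\lambda$, the two norms are equivalent uniformly in $n$. The norm $\|F\|$ bounds $F$ and its first $x$-derivatives within cells. Bounds for linear and bilinear operations in one variable extend to several variables by applying them factor by factor.

Let $\boldsymbol\Pi=\prod_a\Pi_a$, where $\Pi_a$ acts on $x_a$. Let $\mathcal I_a$ denote piecewise linear interpolation in variable $a$, and let $\mathcal M_a$ replace $x_a$ by the midpoint of its cell. We use four facts, for functions of at most $d$ variables, with constants independent of $n$.

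**(a)** We have $\|FF'\|\le C\|F\|\|F'\|$ and $\|\boldsymbol\Pi F\|\le C\|F\|$ for any two functions $F,F'$. This follows from Proposition 4 with $\lambda=1$ and the discrete product rule in $\tau$.

**(b)** For a fixed smooth $F$, the norms of $F$ and $\mathcal M_aF$ are bounded. Interpolating $F$ in any set of variables changes it by $O(h)$ in norm, and

$$\|\partial_k\mathcal I_1\cdots\mathcal I_kF-\mathcal M_k\partial_kF\|=O(h).$$

To see this, consider first one variable. Taylor's formula writes the cell means of $\mathcal If-f$ and of $(\mathcal If)'-\mathcal Mf'$ as $h^2\int_0^1\kappa(\xi)f^{(r)}((c-1+\xi)h)\,d\xi$, with fixed bounded kernels $\kappa$ and with $r=2$ and $r=3$ respectively. Within cells, both functions and their derivatives are $O(h)$. So both have norm at most $Ch\|f\|_{C^5}$. Also $\|f\|+\|\mathcal Mf\|\le C\|f\|_{C^2}$. In several variables, extend $F$ to a smooth function of period 2 and apply these bounds to each term of its real Fourier series, whose coefficients decay faster than any power.

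**(c)** If $\tau$ is variable $k$, then $\|\mathcal I_kF\|+\|\partial_k\mathcal I_kF\|\le C\|F\|$. Indeed, the cell means of the interpolant of a sequence $f$ are $(f_{c-1}+f_c)/2$, and its derivative is the cellwise constant $Df_c$.

**(d)** For bounded measurable $F(x,\tau)$, we have $\|\boldsymbol\Pi F\|\le Ch^{-4d}\sup|F|$. With $k$ variables including $\tau$, eq. (9) bounds the nodal values by $Cn^{k-1}\sup|F|$. There are $(n+1)^k$ nodal basis functions, each of norm at most $Cn^{2(k-1)+3}$.

**Proposition 5:** Let $p$ be smooth and strictly positive on $V$. For all sufficiently large $n$, there is a balanced lattice with straight links such that, for every $k$,

$$\|W_k-T_k\|+\|\partial_kW_k-\mathcal M_k\partial_kT_k\|\le Ch .\tag{12}$$

*Proof:* Extend $p$ smoothly to $\mathbb R^d$. Let $p_k$ be obtained by integrating its last $d-k$ variables over $[0,1]$, so that $p_0=1$. Put

$$\Psi(z,y,\tau)=\int_0^yp_k(z,t)\,dt-\tau p_{k-1}(z).$$

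The map $T$ is determined by $\Psi(T_{<k}(x),T_k(x,\tau),\tau)=0$, where $T_{<k}=(T_1,\dots,T_{k-1})$. By the implicit function theorem, $T$ is smooth on $V$ and $\partial_kT_k>0$.

We proceed by induction on $k$. Suppose that the levels below $k$ are balanced and satisfy eq. (12). For $k=1$ nothing is assumed, and empty products below are identities. Put $J=\prod_{a<k}\partial_aW_a$ and $u(x,jh)=u_{k,j}(x)$. If $0\le u\le1$, a change of variables gives $G_{ij}=\int\gamma_i\,J\,\Psi(W_{<k},u,jh)\,dx$. The equations of level $k$ are then equivalent to

$$\boldsymbol\Pi\big[J\,\Psi(W_{<k},u,\tau)\big]=0.\tag{13}$$

Let $\mathcal Y$ be the finite-dimensional space of functions of $(x,\tau)$ that are continuous and cellwise multilinear in $x$ and vanish at $\tau=0,1$. We seek $u=u^0+y$, with $u^0=\mathcal I_1\cdots\mathcal I_{k-1}T_k$ and $y\in\mathcal Y$. Since $\Psi(z,0,0)=\Psi(z,1,1)=0$, the left side of eq. (13) also lies in $\mathcal Y$.

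*The linear part.* Put

$$J^0=\prod_{a<k}\mathcal M_a\partial_aT_a,\qquad \rho=J^0\,p_k(T_{<k},T_k).$$

By eq. (12) and (a), $\|J-J^0\|\le Ch$. Midpoint sampling commutes with taking reciprocals, so (a) and (b) bound both $\|\rho\|$ and $\|\rho^{-1}\|$.

Define operators on $\mathcal Y$ by $\Lambda y=\boldsymbol\Pi(\rho y)$ and $\Lambda'y=\boldsymbol\Pi(\rho^{-1}y)$. Telescoping $1-\boldsymbol\Pi$ gives

$$y-\Lambda'\Lambda y=\sum_{a<k}\boldsymbol\Pi\Big[\rho^{-1}\,\Pi_1\cdots\Pi_{a-1}(1-\Pi_a)(\rho y)\Big].$$

Expand $\rho^{-1}$ and $\rho y$ into products of functions of one variable. In term $a$, apply the third inequality of eq. (10) in variable $a$, the first two in the other $x$-variables, and the product rule in $\tau$. Since $\|\rho y\|_\lambda\le C\|y\|_\lambda$, we obtain

$$\|y-\Lambda'\Lambda y\|_\lambda\le C\lambda^{-1}\|y\|_\lambda,$$

with $C$ independent of both $\lambda$ and $n$. Fix $\lambda\ge\max(1,2C)$ and take $n\ge\lambda$. Then $\|y\|_\lambda\le2\|\Lambda'\Lambda y\|_\lambda\le C\|\Lambda y\|_\lambda$. Hence $\Lambda$ is invertible on $\mathcal Y$, and its inverse is bounded in $\|\cdot\|$ by a constant $C_0$ independent of $n$.

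*The nonlinear part.* Let $\|y\|\le Mh$, with $M$ to be chosen. The components of

$$\varepsilon=(W_{<k}-T_{<k},\ u^0-T_k+y)$$

have norm at most $C(1+M)h$. Expand $\Psi$ in its first $k$ arguments about $(T_{<k},T_k)$, where it vanishes:

$$\Psi(W_{<k},u,\tau)=\sum_{1\le|\alpha|\le4d+1}\psi_\alpha(x,\tau)\,\varepsilon^\alpha+O(|\varepsilon|^{4d+2}).$$

The $\psi_\alpha$ are smooth and independent of $n$, and the coefficient of $\varepsilon_k$ is $p_k(T_{<k},T_k)$. Multiply by $J$ and apply $\boldsymbol\Pi$. The result is $\Lambda y+R(y)$, where $R(y)$ collects:

- the linear terms not involving $y$, of norm at most $C_1h$, with $C_1$ independent of $M$;
- the term $\boldsymbol\Pi[(J-J^0)p_k(T_{<k},T_k)y]$ and the terms with $|\alpha|\ge2$, of norm at most $C_Mh^2$ by (a) and (b);
- the Taylor remainder, of norm at most $C_Mh^{-4d}h^{4d+2}=C_Mh^2$ by (d).

Choose $M=2C_0C_1$. For small $h$, the continuous map $y\mapsto-\Lambda^{-1}R(y)$ sends the ball $\|y\|\le Mh$ of $\mathcal Y$ into itself. By Brouwer's theorem it has a fixed point, which solves eq. (13).

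*Ordering.* The resulting lattice map has $W_k=\mathcal I_1\cdots\mathcal I_kT_k+\mathcal I_ky$. Facts (b) and (c) give eq. (12) at level $k$. In particular, $\partial_kW_k\ge\min\partial_kT_k-Ch>0$ for large $n$. Level $k$ is therefore ordered, and $0\le u\le1$. Eq. (13) is then equivalent to $G=0$, so the level is balanced. QED.

Eq. (12) implies statement 4, and the proof of the Theorem is complete.

## Appendix 3: Deconvolution

We use a standard minimum-distance construction based on characteristic functions (*cf.* Neumann, 2007). It is a non-local preprocessing step, and we make no claim about its computational cost.

Let $a_t$ and $b_t$ be the empirical characteristic functions of the first $t$ noisy signals and the first $t$ noise samples. Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^d$. For a distribution $\mu$ on $V$ with characteristic function $\hat\mu$, put

$$\mathcal D_t(\mu)=\int|\hat\mu\,b_t-a_t|^2\,d\Gamma .$$

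Fix a countable list of finitely supported distributions on $[0,1)^d$ that is weakly dense among the distributions on $V$. Let $\mu_t$ be the first member of the list whose value is within $1/t$ of $\inf\mathcal D_t$.

**Proposition 6:** Under the assumptions of Section 3, $\mu_t\to P$ weakly almost surely.

*Proof:* Let $b$ be the characteristic function of the noise. Empirical distributions converge weakly almost surely, so $b_t\to b$ and $a_t\to\hat Pb$ pointwise. By bounded convergence and $|\hat\mu|\le1$, the functions $\mathcal D_t$ converge, uniformly in $\mu$, to

$$\mathcal D(\mu)=\int|\hat\mu-\hat P|^2|b|^2\,d\Gamma .$$

This function is weakly continuous and vanishes at $P$. Hence every weak limit point $\mu$ of $\mu_t$ has $\mathcal D(\mu)=0$. Then $\hat\mu=\hat P$ on the dense set where $b\ne0$, and by continuity everywhere. Thus $\mu=P$. Since the distributions on $V$ form a weakly compact set, the whole sequence converges. QED.
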